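# Query Learning of Minimum Nondeterministic Symbolic Automata with Inclusion Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that learns a smallest nondeterministic symbolic finite automaton (SFA), or a smallest reduced residual SFA, from subset and superset queries. It needs no learner for the predicates. We assume that conjunctions and predicates for finite and cofinite sets can be built efficiently, and that satisfiability is decidable in polynomial space.

Suppose the target contains $u\{x,y\}^*v$ for two different words $x,y$ of equal length. Over a finite alphabet, this means that it has exponential growth. Then the running time is polynomial in the size $s$ of the output, the size $b$ of the letters received, and the word length $m$ needed to distinguish the target from other automata of size at most $s$. The number of residual languages does not enter the bound.

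Without the growth assumption, $O(s+\log b)$ queries and space polynomial in $s,m,b$ suffice. This number of queries is optimal for NFAs. Polynomial time, however, is impossible already for finite languages unless $\mathrm P=\mathrm{NP}$.

**Author Keywords**

Query learning; inclusion queries; nondeterministic and residual symbolic automata.

## 1 Introduction

Angluin [1] showed that deterministic automata can be learned from a minimally adequate teacher (MAT), who answers membership queries (MQs) and equivalence queries (EQs). Her method was extended to residual automata by Bollig et al. [6], to deterministic SFAs by Argyros and D'Antoni [4], and to residual SFAs (RSFAs) by Chubachi et al. [9, 10].

Residual automata can be exponentially smaller than deterministic ones [11], and one hopes that they are correspondingly cheaper to learn. Yet the bounds of [6, 9, 10] are polynomials in the number $n$ of residual languages, which is the size of the deterministic automaton. Under cryptographic assumptions, no MAT learner runs in time polynomial in the size of a nondeterministic automaton (NFA) [3]. For SFAs the predicates are a further obstacle, as Fisman et al. [12] showed for the propositional algebra.

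Our starting point is a feature of the algorithm in [9]. Recognizing residual automata is PSPACE-complete [11], but that algorithm certifies its output by three easily checked conditions and one successful EQ. Part of the computation is thus left to the teacher, who has to compare nondeterministic automata. We ask how much of it can be left there.

We let the learner ask the two inclusions that make up an equivalence separately. These are the subset and superset queries of [2]. We show that they remove both the dependence on $n$ and the need for a predicate learner, for every target containing a set $u\{x,y\}^*v$ as above and every algebra satisfying the assumptions of Section 2. The condition on the target holds as soon as one cycle on an accepting path carries a predicate with two letters.

The result has two limits. The parameter $m$, which takes the place of the usual counterexample length, can be exponential in $s$. Also, as usual in query learning, only the learner's time is counted, and our learner deliberately gives the teacher hard instances.

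The closest earlier results concern Boolean functions. Bshouty et al. [7] learn circuits and DNF formulas in randomized polynomial time by using subset and superset queries as an NP oracle. Their hypotheses for DNF have depth three. Balcázar et al. [5] proved that polynomially many such queries suffice with DNF hypotheses, and our Lemma 1 is a quantitative counterpart of that result for automata. Köbler and Lindner [14] obtained polynomial time for DNF with an additional $\Sigma_3^p$ oracle.

Our learner has no additional oracle. It uses the fact, due to Hunt et al. [13], that testing whether an NFA contains a fixed regular language of exponential growth is PSPACE-hard. To apply this to an unknown target, we show how to find a suitable sublanguage by queries before the target has been learned.

## 2 Preliminaries

### 2.1 Symbolic Automata

Let $\mathcal A=(\mathfrak D,\Psi,[\![\_]\!],\bot,\top,\vee,\wedge,\neg)$ be an effective Boolean algebra. An SFA $M=(\mathcal A,Q,Q_0,F,\Delta)$ has a finite transition relation $\Delta\subseteq Q\times\Psi\times Q$. We write $\delta$ for its transition function, $L_q$ for the language accepted from $q$, and $L(M)=\bigcup_{q\in Q_0}L_q$. It is an *RSFA* if every $L_q$ is a residual of $L(M)$. An RSFA is *reduced* if the $L_q$ are exactly the prime residuals, each occurring once [9].

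Letters and predicates are encoded as bit strings. We make the following assumptions throughout.

- *A1*: Valid codes can be recognized, and the conjunction of two predicates computed, in polynomial time.
- *A2*: Given a finite set $S$ of letters, predicates for $S$ and $\mathfrak D\setminus S$ can be computed in polynomial time.
- *A3*: It is decidable in polynomial space whether a list of predicates and negated predicates has a common letter.

They hold for finite alphabets, integer intervals, ordered BDDs, propositional formulas and quantifier-free linear arithmetic.

Inclusion between SFAs is then in PSPACE. To find a counterexample, one repeatedly guesses a satisfiable truth assignment to the predicates of both automata and updates their current state sets. Membership of a word reduces to inclusion by A2.

A *representation class* is a set $\mathcal R$ of nonempty bit strings, decidable in polynomial space, with a polynomial-time map from each $r\in\mathcal R$ to an SFA with at most $|r|$ states. We write $L(r)$ for its language. Examples are all SFAs, regular expressions, and NFAs over a given finite alphabet $\Sigma$. We encode a $k$-state NFA with $|\Sigma|k^2+2k$ bits, so a smallest NFA is one with the fewest states.

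Reduced RSFAs also form a representation class. An SFA is residual if and only if each $L_q$ is the language of some reachable state set. An RSFA is reduced if and only if the $L_q$ are distinct and none is the union of the $L_p$ that it strictly contains. Both tests take polynomial space.

A *fork* of a language $L$ is a tuple of words $(u,x,y,v)$ such that
$$x\ne y,\qquad |x|=|y|,\qquad u\{x,y\}^*v\subseteq L .$$
It is well known that a regular language over a finite alphabet has exponential growth if it has a fork, and polynomial growth otherwise.

### 2.2 Learning with Inclusion Queries

Let $L_*$ be the target and $\mathcal H$ any SFA. A *superset query* asks whether $L_*\subseteq L(\mathcal H)$, and a *subset query* asks whether $L(\mathcal H)\subseteq L_*$. A negative answer comes with a counterexample of the teacher's choice, unless the query is *restricted*, in which case the answer is only yes or no. We often name a query by its language when a small SFA for it is evident.

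Fix a class $\mathcal R$ in which $L_*$ has a representation. We use three parameters, none of which is known to the learner.

- $s$ is the length of a shortest $r\in\mathcal R$ with $L(r)=L_*$.
- $m$ is the least positive integer such that every $r\in\mathcal R$ with $|r|\le s$ that agrees with $L_*$ on $\mathfrak D^{\le m}$ has $L(r)=L_*$.
- $b\ge1$ bounds the bit length of the letters in the counterexamples received.

The subset construction gives $m\le4^s$. We define $m$ from the target so that a learner cannot gain time by provoking long counterexamples.

## 3 Learning Algorithm

### 3.1 The Main Loop

The algorithm keeps a record of its queries and their answers. It also keeps three bounds $\sigma,\ell,\beta$, all initially $1$. These define two sets, which are never stored explicitly.

- $V$ consists of the $r\in\mathcal R$ with $|r|\le\sigma$ such that every recorded answer would be correct for the target $L(r)$.
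- $W$ consists of the words of length at most $\ell$ whose letters have at most $\beta$ bits.

Put $t=(\beta+1)\ell+2$, so that $|W|\le2^{t-2}$. A word of $W$ is *popular* if more than $7|V|/8$ members of $V$ accept it, and *unpopular* otherwise. The algorithm looks for a witness to one of three conditions.

- *Condition 1*: There is $X\subseteq W$ with $|X|\le t$ such that the fraction of $V$ accepting at least one word of $X$ lies in $[1/8,7/8]$.
- *Condition 2*: There is a union $\mathcal H$ of at most $t$ members of $V$ such that $L(\mathcal H)\cap W$ is the set of popular words.
- *Condition 3*: There is a union $\mathcal H$ of at most $t$ members of $V$ that accepts all popular words, and at least $|V|/8$ members of $V$ accept some word of $W\setminus L(\mathcal H)$.

**Algorithm 1.** Repeat the following round.

1. If $V=\emptyset$, double $\sigma$ and start the next round.
2. Find a witness to one of the conditions, ask the corresponding queries, and record the answers.
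   - For Condition 1, ask the restricted query $L_*\subseteq\mathfrak D^*\setminus X$.
   - For Condition 2, ask $L_*\subseteq L(\mathcal H)\cup\mathfrak D^{>\ell}$ and $L(\mathcal H)\cap\mathfrak D^{\le\ell}\subseteq L_*$.
   - For Condition 3, ask $L_*\subseteq L(\mathcal H)\cup\mathfrak D^{>\ell}$.
3. If the longest letter in the new counterexamples has $\beta'>\beta$ bits, set $\beta$ to $\max(2\beta,\beta')$.
4. If Condition 2 was used and both answers were yes, find a shortest $r\in\mathcal R$ that agrees with $\mathcal H$ on $\mathfrak D^{\le\ell}$. Test $L(r)=L_*$ by two restricted queries. Output $r$ if the test succeeds, and double $\ell$ otherwise.

### 3.2 Finding a Fork

The searches in Algorithm 1 take polynomial space. To have the teacher perform them, we first find a fork of $L_*$.

For an integer $\kappa$ and a finite set $Z$ of nonempty words, let $P(\kappa,Z)$ be the set of concatenations of at most $2\kappa$ pieces, where each piece is an arbitrary letter or a power of a word in $Z$. An SFA for this language can be built in time polynomial in $\kappa$ and the total size of $Z$.

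**Algorithm 2.** For $\kappa=2,4,8,\ldots$, put $N=3\kappa^4$ and $Z=\emptyset$, and do the following.

1. For $i=1,\ldots,\kappa+1$, ask $L_*\subseteq P(\kappa,Z)\cup\mathfrak D^{>N}$. If the answer is yes, go to the next $\kappa$. Otherwise, add all nonempty factors of the counterexample $w_i$ to $Z$.
2. For every $i$, every factorization $w_i=uzv$, and every $z'\in Z$ with $zz'\ne z'z$, ask the restricted query $u\{zz',z'z\}^*v\subseteq L_*$. On the first yes, return $(u,zz',z'z,v)$.

## 4 Correctness and Complexity

### 4.1 The Number of Queries

**Lemma 1.** *If $V\neq\emptyset$, then one of Conditions 1–3 holds.*

*Proof.* Suppose Condition 1 fails. Taking singletons for $X$ shows that every unpopular word is accepted by fewer than $|V|/8$ members.

Start with $X=\emptyset$ and $V'=V$. While some unpopular word is accepted by at least $|V|/(8t)$ members of $V'$, add it to $X$ and delete those members from $V'$. The deleted members are exactly those that accept a word of $X$.

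If their number ever reached $|V|/8$, this would first happen within $t$ steps. At that moment the number would be below $|V|/4$, so Condition 1 would hold. The process therefore stops with $|V'|>7|V|/8$, and then
$$\text{every unpopular word is accepted by less than a }1/(7t)\text{ fraction of }V'. \tag{1}$$

Call a member of $V$ *clean* if it accepts no unpopular word. Suppose first that at least $|V|/4$ members are clean. A popular word is rejected by fewer than $|V|/8$ members, hence by fewer than half of the clean ones. The union of $t$ independent uniformly chosen clean members misses some popular word with probability at most $|W|2^{-t}\le1/4$. It accepts no unpopular word. Thus Condition 2 holds.

Otherwise, more than $3|V|/4$ members $r$ are not clean. For each of them, fix an unpopular word $w_r\in L(r)$. Let $\mathcal H$ be the union of $t$ independent uniformly chosen members of $V'$.

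A popular word is rejected by less than $1/7$ of $V'$, so $\mathcal H$ misses some popular word with probability at most $1/4$. By (1), each $w_r$ belongs to $L(\mathcal H)$ with probability at most $1/7$. By Markov's inequality, the probability that this happens for more than half of these $r$ is at most $2/7$. Since $1/4+2/7<1$, some $\mathcal H$ avoids both events, and it witnesses Condition 3. ∎

**Theorem 1.** *Assume A1–A3. Algorithm 1 outputs a shortest $r\in\mathcal R$ with $L(r)=L_*$. It asks $O(s+\log b)$ inclusion queries. Its working space and the size of its queries are polynomial in $s$, $m$ and $b$.*

*Proof.* Once $\sigma\ge s$, the set $V$ always contains a representation of $L_*$. Hence $\sigma\le2s$ throughout. Step 3 keeps $\beta\le2b$.

In Step 4, $\mathcal H$ agrees with $L_*$ on $\mathfrak D^{\le\ell}$. So $r$ exists and $|r|\le s$. Any output is therefore correct and shortest. If $\ell\ge m$, the test succeeds by the definition of $m$. Hence $\ell\le2m$ throughout.

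Consider a round that neither halts nor changes $\sigma$, $\ell$ or $\beta$. Every counterexample in this round has length at most $\ell$ and letters of at most $\beta$ bits, so it belongs to $W$. We claim that at most $7/8$ of $V$ survives.

- Under Condition 1, either answer excludes at least $1/8$ of $V$.
- Under Condition 2 or 3, a counterexample to the superset query is unpopular, and every survivor must accept it.
- Under Condition 2, a counterexample to the subset query is popular, and every survivor must reject it.
- Under Condition 3, a yes excludes all members that accept a word of $W\setminus L(\mathcal H)$.

The only other outcome is two yes answers under Condition 2, which halts or changes $\ell$. This proves the claim.

For fixed $\sigma$, the set $V$ never grows and has fewer than $2^{\sigma+1}$ members. So there are $O(\sigma)$ such rounds, and $O(s)$ over all values of $\sigma$. The other rounds number $O(1+\log s+\log m+\log b)$. A round asks at most four queries and $\log_2m\le2s$, which gives the query bound.

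Each queried automaton is either the complement of a set of at most $t$ words of $W$, or a union of at most $t$ automata of polynomial size, possibly combined with a length counter. The queries and the record thus have polynomial size.

Membership in $V$ and in $W$ is decidable in polynomial space. The sizes of these sets have polynomially many bits. So popularity and Conditions 1–3 can be checked by enumeration in polynomial space. Witnesses have polynomial size and can be enumerated as well. The search in Step 4 tries the lengths $1,2,\ldots$, stops by length $s$, and uses only inclusion tests between known automata. ∎

### 4.2 The Running Time

Let $M$ be an SFA for $L_*$ with at most $\kappa$ states, each of which lies on an accepting run. A *loop* at $q$ is a word $z$ with $q\in\delta(q,z)$. We use the fact that two nonempty words commute if and only if they have the same primitive root [15].

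**Lemma 2.** *Let $Z$ be a finite set of nonempty words.*

1. *Every $w\in L_*\setminus P(\kappa,Z)$ has a factorization $w=uzv$ and a state $q\in\delta(Q_0,u)$ such that $v\in L_q$, and $z$ is a nonempty loop at $q$ that is not a power of a word in $Z$.*
2. *Let $(u,x,y,v)$ be a fork of $L_*$, let $j\ge1$, and put $\nu=|uv|+j|x|$. If*
$$2^j>(1+|uxyv|+\nu|Z|)^{2\kappa},$$
*then $L_*\setminus P(\kappa,Z)$ contains a word of length $\nu$.*
3. *If $L_*$ has a fork, it has one with $|u|,|v|<\kappa$ and $|x|\le2\kappa^2$.*

*Proof.* (1) Take an accepting run on $w$. Cut it at the last visit to its first state. If the run continues, take one more transition and repeat with the remainder. The states at which we cut are distinct, so
$$w=z_1a_1z_2\cdots a_{p-1}z_p$$
with $p\le\kappa$, where the $a_i$ are letters and the $z_i$ are loops on this run. If every $z_i$ were empty or a power of a word in $Z$, then $w$ would belong to $P(\kappa,Z)$.

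(2) The set $u\{x,y\}^jv$ consists of $2^j$ words of length $\nu$. Any of them that lies in $P(\kappa,Z)$ can be written with exactly $2\kappa$ pieces if empty pieces are allowed. Each piece is empty, a letter of $uxyv$, or $z^e$ with $z\in Z$ and $1\le e\le\nu$. So the right-hand side of the inequality bounds the number of these words in $P(\kappa,Z)$.

(3) Suppose that any two loops at the same state commute. Then the nonempty loops at each state are powers of a single word. Let $Z$ collect these words. By (1), $L_*\subseteq P(\kappa,Z)$, which contradicts (2) for large $j$.

Hence some state $q$ has loops $z,z'$ with $zz'\ne z'z$. Reading $zz'$ and $z'z$ in parallel gives a path in $Q\times Q$ from $(q,q)$ to itself, with a step at which the two letters differ. Keep that step, and remove cycles from the parts before and after it. This leaves two different loops $x,y$ at $q$ of the same length, at most $2\kappa^2$. For $u$ and $v$, take shortest words with $q\in\delta(Q_0,u)$ and $v\in L_q$. ∎

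**Lemma 3.** *If $L_*$ has a fork, Algorithm 2 returns a fork in time polynomial in $s$ and $b$.*

*Proof.* Any returned tuple has been confirmed by a subset query. Counterexamples have length at most $N$, so $|Z|\le(\kappa+1)N^2$, and the work for one value of $\kappa$ is polynomial in $\kappa$ and $b$. It suffices to show success whenever $\kappa\ge\max(s,\kappa_0)$, for an absolute constant $\kappa_0$. For such $\kappa$, an automaton $M$ as above exists.

Take the fork of Lemma 2(3) and $j=\kappa^2$. Then $\nu\le2\kappa+2\kappa^4\le N$, and
$$(1+|uxyv|+\nu|Z|)^{2\kappa}=2^{O(\kappa\log\kappa)}<2^{\kappa^2}$$
when $\kappa_0$ is large enough. By Lemma 2(2), all $\kappa+1$ queries of Step 1 receive counterexamples.

Apply Lemma 2(1) to each $w_i$, with the set $Z$ used in the $i$th query. This gives $w_i=u_iz_iv_i$ and a state $q_i$. There are $i<i'$ with $q_i=q_{i'}$.

The primitive root of $z_i$ is a factor of $w_i$, so it belongs to $Z$ at query $i'$. Hence $z_{i'}$ is not a power of it, and $z_iz_{i'}\ne z_{i'}z_i$. Both $z_i$ and $z_{i'}$ are loops at $q_i$, so
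$$u_i\{z_iz_{i'},z_{i'}z_i\}^*v_i\subseteq L_* .$$
The word $z_{i'}$ belongs to the final $Z$. This inclusion is therefore among the queries of Step 2. ∎

The next lemma is the encoding of Hunt et al. [13], with the fork treated as part of the input.

**Lemma 4.** *Let $f$ be computable in polynomial space and have polynomially bounded output length. Given a fork of $L_*$, a learner can compute $f$ with restricted superset queries, in time polynomial in the sizes of the input and the fork.*

*Proof.* The length of the output and each of its bits are determined by PSPACE predicates. Universality of NFAs over $\{0,1\}$ is PSPACE-complete under polynomial-time reductions [16]. So it suffices to decide whether a given NFA $B$ is universal.

Let $(u,x,y,v)$ be the fork. Define a morphism by $h(0)=x$ and $h(1)=y$, and put $R=u\{x,y\}^*v$. Ask whether
$$L_*\subseteq(\mathfrak D^*\setminus R)\ \cup\ u\,h(L(B))\,v. \tag{2}$$
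Since $R\subseteq L_*$, this holds if and only if $R\subseteq u\,h(L(B))\,v$. The map $w\mapsto uh(w)v$ is injective, so (2) holds if and only if $B$ is universal.

It remains to build the query. An SFA for $u\,h(L(B))\,v$ is obtained by replacing the transitions of $B$ with paths and attaching paths for $u$ and $v$. A word $w$ lies outside $R$ exactly when one of the following holds.

- $|w|-|uv|$ is not a nonnegative multiple of $|x|$.
- $w$ does not begin with $u$, or does not end with $v$.
- $w=pzp'$, where $|p|-|u|$ is a nonnegative multiple of $|x|$, $|z|=|x|$, $z\notin\{x,y\}$ and $|p'|\ge|v|$.

By A2, an SFA for each of these conditions can be built in polynomial time. ∎

**Theorem 2.** *Assume A1–A3, and suppose that $L_*$ has a fork.*

1. *A shortest $r\in\mathcal R$ with $L(r)=L_*$ can be learned from inclusion queries in deterministic time polynomial in $s$, $m$ and $b$.*
2. *Given a length $\ell_0$, a representation of length at most $s$ that agrees with $L_*$ on $\mathfrak D^{\le\ell_0}$ can be learned in deterministic time polynomial in $s$, $\ell_0$ and $b$.*
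3. *Over a given finite alphabet $\Sigma$, restricted queries suffice for both tasks, with time polynomial in $|\Sigma|$ as well.*

*Proof.* (1) Run Algorithm 2, and then Algorithm 1. By the proof of Theorem 1, the test in Step 1 and the search in Step 2 are polynomial-space functions of the record and of $\sigma,\ell,\beta$ written in unary. Their outputs have polynomial length. The same holds for the search in Step 4, performed for one length at a time.

Compute all these functions by Lemma 4, without recording the auxiliary queries. There are $O(s+\log b)$ rounds, and each now takes polynomial time.

(2) Proceed in the same way, but also output $r$ when Step 4 finds it with $\ell\ge\ell_0$. Then $\ell\le\max(1,2\ell_0)$ throughout.

(3) In both algorithms, a query that requests a counterexample has only counterexamples of length at most $\ell$ or $N$. If the queried language is $K$, one restricted query decides whether some counterexample begins with a given word $p$. For a superset query, use $K\cup(\Sigma^*\setminus p\Sigma^*)$. For a subset query, use $K\cap p\Sigma^*$.

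If there is a counterexample, start with $p=\epsilon$ and append letters while some counterexample still begins with $p$. When no letter can be appended, $p$ itself is a counterexample. ∎

Taking $\mathcal R$ to be the reduced RSFAs or the NFAs gives the following.

**Corollary 1.** *Under A1–A3, a smallest reduced RSFA for a target with a fork is learnable from inclusion queries in time polynomial in its own size, $m$ and $b$. Over a finite alphabet $\Sigma$, a minimum NFA for a regular language of exponential growth is learnable from restricted inclusion queries in time polynomial in its number of states, $|\Sigma|$ and $m$.*

The method also improves the output available from an ordinary MAT. This matters because a reduced residual automaton can be exponentially larger than a minimum NFA [11].

**Corollary 2.** *Assume A1–A3. Suppose that $L_*$ has a fork and that an SFA $M_0$ for $L_*$ has been learned, for example by [1] or [9]. A shortest representation in $\mathcal R$ can then be found with EQs in further time polynomial in the size of $M_0$, $s$ and $b$, provided the learner may leave counterexamples unread.*

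*Proof.* An EQ on $L(M_0)\cap L(\mathcal H)$ is a superset query on $\mathcal H$. An EQ on $L(M_0)\cup L(\mathcal H)$ is a subset query. For a restricted query, ignore the counterexample. Find a fork by Lemma 3, and use Lemma 4 to search the lengths $1,2,\ldots$ for a representation equivalent to $M_0$. ∎

## 5 Lower Bounds

For $k$-state NFAs, Theorem 1 uses $O(|\Sigma|k^2)$ queries. A standard adversary argument shows that this is optimal.

**Theorem 3.** *Let $|\Sigma|\ge2$ and $k\ge8$. Every deterministic learner needs at least $|\Sigma|k^2/256$ inclusion queries on some language of exponential growth accepted by an NFA with at most $k$ states. This holds with counterexamples and with queries of unlimited size.*

*Proof.* Assume $0,1\in\Sigma$. Put $d=\lfloor\log_2k\rfloor-3$ and $S=\{0,1\}^d\,\Sigma\,\{0,1\}^d$. For $E\subseteq S$, let $L_E=E\cup\Sigma^{>2d+1}$.

Two binary trees joined by suitable transitions accept $E$ with $2^{d+2}-2$ states. Another $2d+3$ states accept the long words. The total is at most $2^{d+3}\le k$.

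The teacher keeps a partial specification of $E$. If some completion gives a counterexample to the current query, the teacher returns that word and, if it lies in $S$, fixes its membership accordingly. Otherwise the teacher answers yes.

Every answer is valid for all remaining completions, and each query fixes at most one word. So at least $|S|=|\Sigma|4^d\ge|\Sigma|k^2/256$ queries are needed. ∎

We next show that the fork cannot be dropped from Theorem 2, even if the output need not be minimum. We use the following result of Chalermsook et al. [8]. For every $\varepsilon>0$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm covers the edges of every $N$-vertex bipartite graph with at most $N^{1-\varepsilon}$ times the minimum number of bicliques.

**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, no deterministic learner using inclusion queries on NFAs outputs an NFA for every finite $L_*\subseteq\{0,1\}^*$ in time polynomial in $s$ and $m$, where $\mathcal R$ is the class of NFAs.*

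*Proof.* Suppose a minimum NFA for a finite language has $k$ states. All its words are shorter than $k$. Any NFA with at most $k$ states that accepts a word of length at least $k$ accepts one of length between $k$ and $2k$. Hence $m\le2k$. A learner as in the statement therefore runs in time at most $k^c$ for all $k\ge2$, for some integer $c\ge1$.

Let $G$ be a bipartite graph with $N$ vertices, a nonempty edge set $E$, and a minimum biclique cover of size $\chi$. Encode the vertices by strings of $\lceil\log_2N\rceil$ bits. Put $e=5c$ and
$$L_*=\{x_1\cdots x_e\,y_1\cdots y_e\mid(x_i,y_i)\in E\text{ for all }i\}.$$
This language has at most $N^{2e}$ words, and $e$ is constant. So inclusion queries can be answered in polynomial time. For a superset query we test each word. For a subset query we take a product with a deterministic automaton for the complement of $L_*$.

Each $e$-tuple of bicliques from a minimum cover defines a part of $L_*$ accepted by a concatenation of $2e$ tries, each with at most $4N$ states. These parts cover $L_*$, so $k\le8eN\chi^e$.

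Run the learner for $T=(8eN^2)^c$ steps, and check whether it has output an NFA for $L_*$. If it has not, then $\chi>N^{1/e}$. In that case we return a cover by at most $N$ stars, which has ratio at most $N^{1-1/e}$.

Otherwise we have an NFA for $L_*$ with at most $T$ states. Consider a state $q$ that occurs at the midpoint of an accepting run. Let $A_q$ be the set of first halves that reach $q$, and $B_q$ the set of second halves accepted from $q$. Since $A_qB_q\subseteq L_*$, the $i$th blocks of the words of $A_q$ and of $B_q$ span a biclique $K_{q,i}$ of $G$. We can compute all these bicliques in polynomial time.

Viewing bicliques as edge sets, the products $K_{q,1}\times\cdots\times K_{q,e}$ cover $E^e$. For every nonempty $U\subseteq E$, one product therefore contains at least $|U|^e/T$ elements of $U^e$. One of its factors contains at least $|U|/T^{1/e}$ edges of $U$. Thus the greedy algorithm covers $E$ with
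$$O(T^{1/e}\log N)=O(N^{2/5}\log N)$$
of these bicliques.

For large $N$, the ratio is at most $N^{1-1/e}$ in both cases. By [8], $\mathrm P=\mathrm{NP}$. ∎

## 6 Comparison and Future Work

Table 1 compares the results with earlier learners for nondeterministic automata. There $m_0$ is the length of the longest counterexample, and $\mathcal E,\mathcal M$ are the numbers of EQs and MQs needed by the predicate learner. Our bounds use a stronger teacher than a MAT. In return, they involve neither $n$ nor a predicate learner.

Table 1: Upper bounds for learning nondeterministic automata

| | Teacher | Output | Queries |
|---|---|---|---|
| [6] | MAT | canonical residual automaton | $O(n^2)$ EQs, $O(n^3m_0\lvert\Sigma\rvert)$ MQs |
| [10] | MAT | reduced RSFA | $O(n^4\mathcal E)$ EQs, $O(n^6(\mathcal E+\mathcal M)+n^5\mathcal E\log m_0)$ MQs |
| Theorem 1 | inclusion | smallest SFA or reduced RSFA | $O(s+\log b)$, in space $\mathrm{poly}(s,m,b)$ |
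| Theorem 2 (target with a fork) | inclusion | smallest SFA or reduced RSFA | $\mathrm{poly}(s,m,b)$, in time $\mathrm{poly}(s,m,b)$ |

Two questions remain open. Theorems 2 and 4 do not settle the running time for infinite languages without a fork. We also do not know whether exact identification is possible in time polynomial in $s$ and $b$ alone.
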